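\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\begin{document}

\title{The Inversion Paradox with the Fewest Matches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inversion paradox occurs when deleting the last ranked player of a tournament reverses the ranking of all the others. We ask how many matches this takes, for connected tournaments with $n\geq 3$ players in which every match ends $1$--$0$. Ch\`eze and Fieux obtained one inversion with $3n-1$ matches for the Massey and Colley methods. We show that $3n-5$ matches are enough for the Massey ranking to be reversed at every deletion, until two players remain. More precisely, for $1\leq k\leq n-2$, the least number of matches giving $k$ successive inversions is exactly $n+2k-1$. This holds for every ranking method satisfying one ordinal condition, which we call the cut property. We then find the least number of matches giving one inversion for three other classical methods. It is $n+1$ for Colley, $3(n-1)(n-2)/2$ for Borda and, for $n\geq 57$ and every damping factor in $(0,1)$, $n+3$ for Markov (PageRank).
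\end{abstract}

\maketitle

\section{Introduction.}

When a player is disqualified, the ranking of a tournament has to be computed again. One may hope that little will change if this player was ranked last. Ch\`eze and Fieux \cite{CF} have shown that this hope is unfounded for the Borda, Massey, Colley and Markov methods: the ranking $P_1\succ\cdots\succ P_n$ can turn into $P_{n-1}\succ\cdots\succ P_1$ once the matches of $P_n$ are cancelled. They call this the inversion paradox.

We ask how many matches the paradox requires, and how many more are needed to repeat it. Suppose that players $Q_1,Q_2,Q_3,\ldots$ join a club one after another. First $Q_1$ beats $Q_2$. Then each newcomer $Q_j$ plays three matches: he loses twice to $Q_{j-1}$ and beats $Q_{j-2}$. We will see that, with the Massey method, every newcomer is ranked last and reverses the order of all the earlier members. Read backwards, this is a tournament in which the paradox occurs at each successive disqualification. We will also see that no smaller tournament does this.

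For the Markov method, the question is how many hyperlinks are needed to reverse a PageRank ranking. The introduction of \cite{CF} imagines such a reversal for a list of 100 pages. If repeated links are allowed, our results show that it can be obtained with 103 links, and not with fewer.

Inversions were first studied in elections. Fishburn \cite{Fishburn} constructed them for monotone scoring rules. Saari \cite{Saari84,Saari89} showed that the rankings given by such rules along a nested sequence of sets of candidates can be prescribed freely. The existence of repeated inversions is therefore known for the Borda count, in a setting where all pairs of candidates are compared. Kondratev, Ianovski and Nesterov \cite{KIN} characterize the scoring rules that are unaffected by the removal of a unanimous loser. For tournaments with incomplete schedules, axioms and impossibility theorems can be found in \cite{CS,Csato}. The sensitivity of the Massey, Colley and Markov ratings is studied in \cite{CKLP}.

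The closest work is \cite{CF}. Its main theorem derives the paradox from three axioms, using a union of many round robins. Its authors then ask whether few matches can suffice, and they give tournaments with $3n-1$ matches for the Massey and Colley methods. For the Markov method they give one example, with 5 players and 110 matches, valid for damping factors above about $0.59$. They do not give lower bounds.

Our main result, Theorem~\ref{thm:main}, concerns connected tournaments with scores $1$--$0$. It says that for every method with the \emph{cut property}, the least number of matches giving $k$ successive inversions is $n+2k-1$. Thus it is both an impossibility theorem with a single hypothesis and an exact count. It applies to the Massey method, and to the Bradley--Terry method extended to all connected tournaments as described below. The other three methods need separate arguments, given in Section~\ref{sec:other}. The following table compares the numbers of matches, for $n\geq3$.

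\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
 & One inversion & Minimum for & Minimum for\\[-3pt]
Method & in \cite{CF} & one inversion & $n-2$ inversions\\ \hline
Massey & $3n-1$ & $n+1$ & $3n-5$\\
Bradley--Terry & not treated & $n+1$ & $3n-5$\\
Colley & $3n-1$ & $n+1$ & $\geq 3n-5+\lfloor\frac{n-2}{6}\rfloor$, $\leq n^2-1$\\
Borda & $(2n+1)\binom n2$ & $3\binom{n-1}{2}$ & $\frac12(n-1)(n^2-4n+6)$\\
Markov & $110$ ($n=5$) & $n+3$ ($n\geq57$) & not determined
\end{tabular}
\end{center}

\subsection{Notations and definitions.}

Throughout the article, every match has a winner and ends with the score $1$--$0$. This is also the case in the tournaments of \cite{CF} listed above.

\begin{definition}
A \emph{tournament} is a finite list of matches on a set of players. Two players may meet several times, or never. The tournament is \emph{connected} if the graph whose edges are the matches is connected. A \emph{ranking method} $f$ associates to each connected tournament $\cT$ a weak order $f(\cT)$ on its players. A ranking without ties is \emph{strict}.
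\end{definition}

We require connectedness because, without it, the Massey method does not define a ranking.

\begin{definition}\label{def:inv}
Let $1\leq k\leq n-2$. A tournament $\cT_n$ with $n$ players gives \emph{$k$ successive inversions} for $f$ if it begins a sequence $\cT_n,\cT_{n-1},\ldots,\cT_{n-k}$ of connected tournaments with strict rankings such that, for $n-k<j\leq n$:
\begin{enumerate}
\item $\cT_{j-1}$ is obtained from $\cT_j$ by deleting the last player of $f(\cT_j)$ together with his matches;
\item $f(\cT_{j-1})$ and $f(\cT_j)$ put the remaining players in opposite orders.
\end{enumerate}
We denote by $\mu_f(n,k)$ the least number of matches in such a tournament $\cT_n$.
\end{definition}

When we study a single inversion, we call the two tournaments $\cT$ and $\cT'$, and we number the players so that
$$f(\cT)=P_1\succ\cdots\succ P_n,\qquad f(\cT')=P_{n-1}\succ\cdots\succ P_1.$$
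A prime always refers to $\cT'$. We write $p_i$ for the number of wins of $P_i$ minus his number of losses, and $\be=(1,\ldots,1)^T$. A sum $\sum_{j\sim i}$ has one term for each match of $P_i$, the opponent being $P_j$.

\subsection{Some classical methods.}

Each method below ranks the players by decreasing rating. We refer to \cite{CF,LM} for background.

The \emph{Borda} rating of a player is his number of wins.

The \emph{Massey} ratings \cite{Massey} solve $M\br=\bp$ with $\sum_i r_i=0$, where $M$ is the Laplacian matrix of the graph of matches. The \emph{Colley} ratings \cite{Colley} solve $(M+2I)\br=\be+\frac12\bp$. As in \cite{CF}, we replace the latter by $2\br-\be$, which gives the same ranking. Both methods then rank according to the solution $\bu$ of
\begin{equation}\label{eq:MC}
\sum_{j\sim i}(u_i-u_j)+\varepsilon u_i=p_i\quad(1\leq i\leq n),\qquad \sum_i u_i=0,
\end{equation}
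with $\varepsilon=0$ for Massey and $\varepsilon=2$ for Colley.

The \emph{Bradley--Terry} ratings are positive numbers $\pi_i$ solving the likelihood equations, which can be written
\begin{equation}\label{eq:BT}
\sum_{j\sim i}\frac{\pi_i-\pi_j}{\pi_i+\pi_j}=p_i\quad(1\leq i\leq n).
\end{equation}
If the directed graph of wins is strongly connected, a solution exists and is unique up to a common factor \cite{Zermelo,Ford}. Otherwise, we rank the strong components one after another, in any order such that each match between two components is won by the higher one. Inside a component, we use the ratings given by its own matches.

The \emph{Markov} method depends on a damping factor $0<\alpha<1$. Let $G_{ji}$ be the proportion of the losses of $P_i$ that are against $P_j$, with $G_{ji}=1/n$ for all $j$ if $P_i$ is undefeated. The ratings form the probability vector fixed by $\alpha G+\frac{1-\alpha}{n}\be\be^T$.

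\section{Inversion at every deletion.}

\subsection{A general result.}

Let $S$ be a set of players. An \emph{external match} of $S$ is a match between a member of $S$ and a player outside $S$. The number of external matches won by $S$ minus the number lost is
$$p(S)=\sum_{P_i\in S}p_i.$$
If the ranking makes $S$ the favorite in each external match, we may expect $S$ to have won most of them. We turn this expectation into a definition.

\begin{definition}
A ranking method has the \emph{cut property} if the following holds for every connected tournament and every set $S$ of players. Suppose that, in each external match, the member of $S$ is ranked at least as high as his opponent. Then $p(S)\geq0$. If moreover he is ranked strictly higher in at least one of these matches, then $p(S)>0$.
\end{definition}

\begin{remark}\label{rem:cut}
Applying the definition to $S$ and to its complement gives three consequences.
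\begin{enumerate}
\item[i)] If $p(S)>0$, then in some external match the member of $S$ is strictly above his opponent. If $p(S)<0$, then in some external match he is strictly below.
\item[ii)] If $p(S)=0$, then either all external matches are between tied players, or both kinds of matches described in i) occur.
\item[iii)] In a strict ranking of at least two players, the first player has $p_i\geq1$ and the last has $p_i\leq-1$.
\end{enumerate}
\end{remark}

The following tournaments generalize the club of the introduction, which is the case $m=2$.

\begin{definition}
Let $2\leq m\leq n$. The \emph{ladder} $\cL_{m,n}$ has players $Q_1,\ldots,Q_n$ and the following matches:
\begin{itemize}
\item[-] in the list $Q_{m-1},Q_1,Q_2,\ldots,Q_{m-2},Q_m$, each player beats the next one once (for $m=2$ this list is $Q_1,Q_2$);
\item[-] for $m<j\leq n$, the player $Q_j$ loses twice to $Q_{j-1}$ and beats $Q_{j-2}$ once.
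\end{itemize}
\end{definition}

The ladder is connected and has $m-1+3(n-m)$ matches. If $n>m$, deleting $Q_n$ gives $\cL_{m,n-1}$. By induction on $n$, the difference between wins and losses is $1$ for $Q_{n-1}$, is $-1$ for $Q_n$, and is $0$ for everybody else.

We place the players on a line by extending the initial list alternately to the left and to the right:
\begin{equation}\label{eq:line}
\ldots,\ Q_{m+3},\ Q_{m+1},\ \underbrace{Q_{m-1},\ Q_1,\ \ldots,\ Q_{m-2},\ Q_m}_{\text{initial list}},\ Q_{m+2},\ Q_{m+4},\ \ldots
\end{equation}
For $j\geq m$, the players $Q_1,\ldots,Q_j$ form an interval $I_j$ of this line, with ends $Q_{j-1}$ and $Q_j$. The cut property determines the ranking of a ladder completely.

\begin{lemma}\label{lem:ladder}
If $f$ has the cut property, then $f(\cL_{m,n})$ is the strict order obtained by reading the line \eqref{eq:line} from $Q_{n-1}$ to $Q_n$.
\end{lemma}

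\begin{proof}
All comparisons in this proof refer to $f(\cL_{m,n})$. Call an interval \emph{regular} if its players are all tied, or if the ranking is strictly monotone along it. We show by induction that $I_j$ is regular for $m\leq j\leq n$.

Each of $Q_1,\ldots,Q_{m-2}$ plays only two matches, a win and a loss, against his two neighbors on the line. By Remark~\ref{rem:cut}~ii), he is either tied with both neighbors or strictly between them. Hence $I_m$ is regular.

Suppose that $I_j$ is regular, with $m\leq j<n$, and let $S=\{Q_1,\ldots,Q_{j-1}\}$. We have $p(S)=0$, since $j-1\leq n-2$. The external matches of $S$ are one or more matches against $Q_j$, and the match between $Q_{j-1}$ and $Q_{j+1}$. As an end of $I_j$, the player $Q_j$ is strictly below all of $S$, strictly above all of $S$, or tied with all of $S$. By Remark~\ref{rem:cut}~ii), the player $Q_{j+1}$ is then respectively strictly above, strictly below, or tied with $Q_{j-1}$. Since $Q_{j-1}$ is the other end of $I_j$, the interval $I_{j+1}$ is regular.

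Thus the whole line is regular. Finally $p(\{Q_n\})=-1$, so $Q_n$ is strictly below some opponent. The ranking is therefore strictly monotone, with $Q_n$ last.
\end{proof}

The next lemma shows that an inversion cannot cost fewer matches than it does in a ladder.

\begin{lemma}\label{lem:three}
If $f$ has the cut property and $\cT$ gives an inversion for $f$, then the deleted player plays at least three matches.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:cut}~iii), we have $p_1\geq1$ and $p'_1\leq-1$. Hence $P_1$ beats $P_n$ at least twice. We also have $p'_{n-1}\geq1$. If $P_{n-1}$ did not meet $P_n$, we would get $p_{n-1}\geq1$, although $P_{n-1}$ would be below all his opponents in $f(\cT)$. This contradicts Remark~\ref{rem:cut}~i). As $P_{n-1}\neq P_1$, we have found a third match.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
If a ranking method $f$ has the cut property, then
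$$\mu_f(n,k)=n+2k-1\qquad\text{for all }1\leq k\leq n-2.$$
The same tournament $\cL_{n-k,n}$ attains the minimum for all such methods.
\end{theorem}

\begin{proof}
Set $m=n-k$. By Lemma~\ref{lem:ladder}, for $m\leq j\leq n$ the ranking of $\cL_{m,j}$ follows the line \eqref{eq:line} and ends with $Q_j$. The direction changes each time $j$ decreases by one. So $\cL_{m,n}$ gives $k$ successive inversions, and it has $m-1+3k=n+2k-1$ matches.

Conversely, take a sequence as in Definition~\ref{def:inv}. The connected tournament $\cT_{n-k}$ has at least $n-k-1$ matches. By Lemma~\ref{lem:three}, each of the $k$ deletions removes at least three more.
\end{proof}

\begin{remark}
The strict inequality in the cut property is essential. Consider the method of Slater \cite{Slater}, which chooses a strict ranking with the fewest upsets. Among optimal rankings, take the first in lexicographic order, read from the top.

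If $S$ is the favorite in all its external matches, moving $S$ to the bottom while keeping the orders inside and outside $S$ changes the number of upsets by $p(S)$. Hence $p(S)\geq0$. On the other hand, appending the deleted last player to any optimal ranking of $\cT'$ gives an optimal ranking of $\cT$. So deleting the last player never changes the order of the others. This is the local independence property discussed by Young \cite{Young}.
\end{remark}

\subsection{Application to the Massey and Bradley--Terry methods.}

Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}
For the Massey and Bradley--Terry methods, $\mu_f(n,k)=n+2k-1$ for all $1\leq k\leq n-2$.
\end{corollary}

It only remains to check the hypothesis.

\begin{proposition}
The Massey and Bradley--Terry methods have the cut property.
\end{proposition}

\begin{proof}
For the Massey method, set $d_{ij}=u_i-u_j$. For the Bradley--Terry method, set $d_{ij}=(\pi_i-\pi_j)/(\pi_i+\pi_j)$ inside a strong component, and $d_{ij}=1=-d_{ji}$ if the component of $P_i$ is above that of $P_j$. In both cases $d_{ij}=-d_{ji}$, and $d_{ij}>0$ if and only if $P_i\succ P_j$. Equations \eqref{eq:MC} and \eqref{eq:BT} give $p_i=\sum_{j\sim i}d_{ij}$.

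Add these equalities over the members of $S$. The internal matches cancel, so $p(S)$ is the sum of the $d_{ij}$ over the external matches, with $P_i\in S$. The cut property follows.
\end{proof}

\begin{example}
The ladder $\cL_{2,6}$ has 13 matches. Up to an additive constant, the Massey ratings of $Q_1,Q_2,\ldots$ during the successive deletions are as follows.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
\cL_{2,6}&\frac1{265}(0,-1,1,-6,20,-77)&Q_5\succ Q_3\succ Q_1\succ Q_2\succ Q_4\succ Q_6\\
\cL_{2,5}&\frac1{71}(0,1,-1,6,-20)&Q_4\succ Q_2\succ Q_1\succ Q_3\succ Q_5\\
\cL_{2,4}&\frac1{19}(0,-1,1,-6)&Q_3\succ Q_1\succ Q_2\succ Q_4\\
\cL_{2,3}&\frac1{5}(0,1,-1)&Q_2\succ Q_1\succ Q_3\\
\cL_{2,2}&(0,-1)&Q_1\succ Q_2
\end{array}
$$
\end{example}

For the Massey method, the ladders are the only optimal tournaments. To see this we refine Lemma~\ref{lem:three}, in a form that also covers the Colley method.

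\begin{lemma}\label{lem:MC}
If $\cT$ gives an inversion for the Massey or the Colley method, then $P_n$ loses at least twice to $P_1$ and beats $P_{n-1}$ at least once.
\end{lemma}

\begin{proof}
In a strict ranking, the first player has $u_i>0$ and the last has $u_i<0$. By \eqref{eq:MC}, the conclusion of Remark~\ref{rem:cut}~iii) holds for both methods. As before, $P_1$ beats $P_n$ at least twice, and $p'_{n-1}\geq1$.

Let $\delta=u_{n-1}-u_n$, and let $d$ be the number of matches of $P_n$. Then
$$d\delta\leq\sum_{j\sim n}(u_j-u_n)=\varepsilon u_n-p_n\leq d,$$
so $\delta\leq1$. Suppose that $P_{n-1}$ wins all of his $h\geq0$ matches against $P_n$. His other opponents are above him in $\cT$, so \eqref{eq:MC} gives
$$1+h\leq p_{n-1}\leq h\delta+\varepsilon u_{n-1}\leq h+\varepsilon u_{n-1}.$$
This is impossible if $\varepsilon=0$. If $\varepsilon=2$, it gives $u_{n-1}\geq\frac12$. Then $u_n=-(u_1+\cdots+u_{n-1})\leq-1$, which contradicts $\delta\leq1$.
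\end{proof}

\begin{proposition}
Up to the names of the players and the order of the matches, $\cL_{n-k,n}$ is the only tournament with $n$ players and $n+2k-1$ matches that gives $k$ successive inversions for the Massey method.
\end{proposition}

\begin{proof}
Set $m=n-k$. Equality in Theorem~\ref{thm:main} means that the graph of $\cT_m$ is a tree, and that each deletion removes only the three matches described in Lemma~\ref{lem:MC}. It suffices to show that $\cT_m$ is a path in which each player beats the next.

Each match of a tree is the only external match of some set. Its winner is therefore above its loser in $f(\cT_m)$, and below him in $f(\cT_{m+1})$. Consider a player who is neither first nor last in $f(\cT_m)$. He has the same matches in $\cT_m$ and $\cT_{m+1}$. By Remark~\ref{rem:cut}~i) applied to $\cT_{m+1}$, he cannot have only wins, or only losses. In particular he is not a leaf. So the tree is a path, and each interior player has one win and one loss.
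\end{proof}

\section{Inversion without the cut property.}\label{sec:other}

We now turn to the Colley, Borda and Markov methods. Their values of $\mu_f$ will show that none of them has the cut property.

\subsection{The Colley method.}

For one inversion, the Colley method needs as many matches as the Massey method. For long sequences of inversions, it needs more.

\begin{theorem}\label{thm:colley}
For the Colley method, $\mu_f(n,1)=n+1$ for all $n\geq3$. For $1\leq k\leq n-2$,
$$n+2k-1+\lfloor k/6\rfloor\leq\mu_f(n,k)\leq n^2-1.$$
\end{theorem}

As in \cite[Section 3]{CF}, we analyze the examples by means of a linear recurrence.

\begin{lemma}\label{lem:rec}
Consider a tournament with $n\geq2$ players and $\bp=(1,0,\ldots,0,-1)^T$, in which $P_i$ meets $P_j$ as often as $P_{n+1-i}$ meets $P_{n+1-j}$, for all $i,j$. Suppose that its Colley vector satisfies $u_{i-1}+u_{i+1}=\lambda u_i$ for $1<i<n$, with $\lambda>2$. Then $u_1>\cdots>u_n$.
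\end{lemma}

\begin{proof}
The symmetry and the uniqueness of $\bu$ give $u_{n+1-i}=-u_i$. Hence $u_i=A\sinh\big((n+1-2i)\theta\big)$ for some $A$, where $\theta>0$ and $2\cosh2\theta=\lambda$. Moreover $2u_1=\bu^T\bp=\bu^T(M+2I)\bu>0$, so $A>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:colley}]
\emph{One inversion.} List the players of $\cL_{n-1,n}$ along the line \eqref{eq:line}, from $Q_{n-1}$ to $Q_n$. Neighbors meet once, the two ends meet twice, and there are no other matches. Lemma~\ref{lem:rec} applies with $\lambda=4$. It also applies to the path $\cL_{n-1,n-1}$, listed in the opposite direction. We get an inversion with $n+1$ matches.

\emph{The upper bound.} We construct tournaments $\cD_n$, for $n\geq2$, with the players listed so that $\bp=(1,0,\ldots,0,-1)^T$, neighbors meet three times, and all other pairs meet twice. In $\cD_2$, the first player wins two of the three matches. To obtain $\cD_{n+1}$, add a player who loses twice to the last player of $\cD_n$, wins two matches out of three against the first, and wins one out of two against each of the others. Then reverse the list and append the newcomer. The required properties are preserved.

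Since $\sum_i u_i=0$, two matches against every other player contribute $2nu_i$ to the sum in \eqref{eq:MC}. So Lemma~\ref{lem:rec} applies to $\cD_n$ with $\lambda=2n+4$, and the list is the Colley ranking. Thus $\cD_n$ gives $n-2$ successive inversions with $n(n-1)+(n-1)=n^2-1$ matches.

\emph{The lower bound.} The tournament $\cT_{n-k}$ has at least $n-k-1$ matches, and each deletion removes at least three by Lemma~\ref{lem:MC}. It suffices to show that six consecutive deletions cannot each remove exactly three.

Suppose that this happens between $\cT_j$ and $\cT_{j-6}$. For $0\leq i\leq6$, let $R_i$ be the last player of $\cT_{j-i}$, and let $R_7$ be the first player of $\cT_{j-6}$. By Lemma~\ref{lem:MC}, for $i\leq5$ the matches of $R_i$ in $\cT_{j-i}$ are two losses to $R_{i+1}$ and one win over $R_{i+2}$. Let $v_i$ be the coordinate of $R_i$ in the vector $\bu$ of $\cT_j$. The inversions require
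$$v_1>v_3>v_5>v_7>v_6>v_4>v_2>v_0.$$
The equations \eqref{eq:MC} for $R_0$, $R_1$, $R_2$ and $R_5$ are
\begin{align*}
5v_0-2v_1-v_2&=-1,& 8v_2-v_0-2v_1-2v_3-v_4&=0,\\
7v_1-2v_0-2v_2-v_3&=1,& 8v_5-v_3-2v_4-2v_6-v_7&=0.
\end{align*}
Those for $R_0$, $R_1$ and $R_2$ give $v_1=21v_2-7v_3-3v_4$. Since $v_1>v_3$ and $v_4>v_2$, we get $4v_3<9v_2$. In particular $v_2>0$, because $v_3>v_2$. The equation for $R_5$ gives $v_3>3v_5>3v_2$. Hence $12v_2<9v_2$, a contradiction.
\end{proof}

\subsection{The Borda method.}

A Borda rating cannot decrease when a player is added. This makes inversions much more expensive.

\begin{proposition}
For the Borda method and $1\leq k\leq n-2$,
$$\mu_f(n,k)=\tfrac12(n-1)\big((2k+1)n-k(k+5)\big).$$
\end{proposition}

\begin{proof}
Set $m=n-k$, and let $w_j$ be the number of wins of the first player of $\cT_j$. Since $f(\cT_m)$ is strict, $w_m\geq m-1$. After an inversion, the player in position $i$ in $f(\cT_j)$ must have at least $w_j+i-1$ wins in $\cT_{j+1}$. Therefore $w_{j+1}\geq w_j+j-1$, and $\cT_n$ has at least
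$$(n-1)w_{n-1}+\binom{n-1}2\geq(n-1)\Big(m-1+\sum_{j=m}^{n-2}(j-1)\Big)+\binom{n-1}2$$
matches. The last expression equals the announced value.

For equality, let $\cT_m$ be a round robin without upsets. To obtain $\cT_{j+1}$, add a player with no wins, and let the player in position $i$ in $f(\cT_j)$ beat him just often enough to reach $w_j+i-1$ wins. The new tournament is connected, the newcomer is last, and the order of the others is reversed.
\end{proof}

\subsection{The Markov method.}

We now prove the following result.

\begin{theorem}\label{thm:markov}
For the Markov method with any damping factor $0<\alpha<1$, we have $\mu_f(n,1)\leq n+3$ for all $n\geq4$, and $\mu_f(n,1)=n+3$ for all $n\geq57$.
\end{theorem}

We begin with some notations. Let $H$ be the matrix $G$ with the columns of the undefeated players replaced by zero. The rating vector $\br$ differs from $\alpha H\br$ by a positive multiple of $\be$. It is therefore proportional to the solution of
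\begin{equation}\label{eq:x}
\bx=\be+\alpha H\bx,
\end{equation}
which is $\bx=\sum_{t\geq0}(\alpha H)^t\be$. In particular $x_i\geq1$.

The \emph{victims} of a player are the players he has beaten. The \emph{share} of $P_j$ is $s_j=\sum_iH_{ji}$. Thus each win over a player with $\ell$ losses adds $1/\ell$ to the share, and the sum of all shares is the number of players who have a loss. Set $c=1/(1-\alpha)$, so that $c=1+\alpha c$, and write $x_i=c(1+\alpha y_i)$. The vector $\by$ gives the same ranking as $\bx$. Equation \eqref{eq:x} and the sum of its coordinates become
\begin{equation}\label{eq:y}
\by=(\bs-\be)+\alpha H\by,\qquad \sum_iy_i=-\sum_{P_i\text{ undefeated}}x_i.
\end{equation}

\begin{proposition}\label{prop:up}
Let $n\geq4$. The following $n+3$ matches give an inversion for every $0<\alpha<1$:
\begin{itemize}
\item[-] $P_{i+1}$ beats $P_i$, for $1\leq i\leq n-4$;
\item[-] $P_{n-1}$ beats $P_{n-3}$, and $P_1$ beats $P_{n-2}$;
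\item[-] $P_{n-1}$ and $P_{n-2}$ beat each other once;
\item[-] $P_n$ beats $P_{n-3}$ twice and loses once to $P_1$.
\end{itemize}
\end{proposition}

\begin{proof}
Both $\cT$ and $\cT'$ are connected and have no undefeated player. By \eqref{eq:y}, the vector $\by$ has sum zero and satisfies
$$y_i=\alpha^{i-1}y_1\quad(1\leq i\leq n-3),\qquad y_{n-2}=\alpha y_{n-1}.$$
The same holds for $\by'$.

In $\cT'$ we have $y'_1=-\frac12+\frac\alpha2y'_{n-2}$. If $y'_{n-1}\leq0$, then $\by'$ has negative sum. Hence $y'_{n-1}>0$, and the zero sum forces $y'_1<0$. This gives
$$y'_{n-1}>y'_{n-2}>0>y'_{n-3}>\cdots>y'_1.$$
In $\cT$ we have $y_1=\frac12+\frac\alpha2y_{n-2}+\alpha y_n$, and
$$y_n=-\tfrac13+\tfrac{2\alpha}3y_{n-3},\qquad y_{n-1}=-\tfrac16+\tfrac\alpha3y_{n-3}+\tfrac\alpha2y_{n-2}.$$
Thus $y_n=(2-\alpha^2)y_{n-1}$. If $y_{n-1}\geq0$, then $\by$ has positive sum. Hence $y_{n-1}<0<y_1$, and
\[y_1>\cdots>y_{n-3}>0>y_{n-2}>y_{n-1}>y_n.\qedhere\]
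\end{proof}

\begin{example}
For $n=5$ this tournament has 8 matches. With $\alpha=0.85$, we find
$$\br\approx(0.246,\,0.239,\,0.177,\,0.173,\,0.165)^T,\qquad \br'\approx(0.172,\,0.184,\,0.316,\,0.328)^T.$$
\end{example}

For the lower bound we need some general facts. Set $\gamma=1/(1-\frac56\alpha)$.

\begin{lemma}\label{lem:facts}
Suppose that the Markov ranking of a tournament with at least two players is strict.
\begin{enumerate}
\item[i)] A player without a win is last. Two players with exactly one win each have different victims.
\item[ii)] If $s_j\geq1$ and $P_j$ is below all his victims, then $x_j>c$.
\item[iii)] If $s_j\leq\frac56$ and $P_j$ is above all his victims, then $x_j\leq\gamma$.
\item[iv)] The last player has share less than $1$. If nobody is undefeated, the first player has share greater than $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), a player without a win has the smallest possible value $x_j=1$, and two players whose only win is over the same victim are tied. In ii) we have $x_j>1+\alpha x_j$, and in iii) we have $x_j\leq1+\frac56\alpha x_j$.

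By \eqref{eq:y}, the last player has $x_j<c$, so $s_j<1$ by ii). If nobody is undefeated, the first player has $x_j>c$. As $x_j\leq1+\alpha s_jx_j$, this forces $s_j>1$.
\end{proof}

The next proposition completes the proof of Theorem~\ref{thm:markov}.

\begin{proposition}
Let $n\geq57$ and $0<\alpha<1$. No tournament with $n$ players and at most $n+2$ matches gives an inversion for the Markov method.
\end{proposition}

\begin{proof}
Suppose that $\cT$ is such a tournament. Below, i)--iv) refer to Lemma~\ref{lem:facts}.

A win of $P_j$ over $P_i$, with $i,j<n$, is called \emph{plain} if in $\cT$ it is the only win of $P_j$ and the only loss of $P_i$. In this case $y_j=\alpha y_i$ and $y'_j=\alpha y'_i$. Since $y_i-y_j$ and $y'_i-y'_j$ are nonzero and of opposite signs,
\begin{equation}\label{eq:sign}
y_jy'_j<0\quad\text{whenever $P_j$ wins a plain match.}
\end{equation}

\smallskip
\noindent\emph{Step 1: some winner $R$ of a plain match has $x_R>\gamma$ and $x'_R>\gamma$.}
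Suppose that $q$ players have several wins in $\cT$, with $w$ wins in total. By i), at least $n-1-q$ players have exactly one win. Hence $2q\leq w\leq q+3$, so $q\leq3$ and $w\leq6$.

The players with exactly one win thus account for at least $n-4$ matches, and the losers of these matches are distinct. Such a loser can have another loss only against a player with several wins, so at most six of them do. At most two of these matches involve $P_n$. Therefore at least $n-12$ matches are plain.

Orient the plain matches from loser to winner. They contain no directed cycle, because $|y_i|$ decreases strictly along them. They therefore partition $P_1,\ldots,P_{n-1}$ into at most 11 directed paths, counting single players as paths. Since $n-1>55$, some path has at least six players. Let $R$ be its sixth player. By \eqref{eq:x}, both $x_R$ and $x'_R$ are at least $1+\alpha+\cdots+\alpha^5$. This exceeds $\gamma$, since
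$$\big(1-\tfrac56\alpha\big)(1+\alpha+\cdots+\alpha^5)=1+\tfrac16\big(\alpha+\cdots+\alpha^5-5\alpha^6\big)>1.$$

\smallskip
\noindent\emph{Step 2: every player of $\cT'$ has a win, and $\cT'$ has $n$ or $n+1$ matches.}
By i), only $P_1$ could be without a win in $\cT'$. We would then have $x_1\leq1+\alpha x_n<x_R$, because the victim of $R$ is above $P_n$. This is impossible, as $P_1$ is first in $\cT$.

If $\cT'$ had $n-1$ matches, each player would have one win and, by i), one loss. All shares would be $1$, contrary to iv). So $\cT'$ has at least $n$ matches. It has at most $n+1$, since $P_n$ plays at least once. In particular $P_n$ plays at most twice.

\smallskip
\noindent\emph{Step 3: each share in $\cT'$ is $1$, at most $\frac56$, or at least $\frac76$.}
By Step 2, the players with several wins in $\cT'$ have at most four wins in total. By i), nobody has more than five losses. So a player with one or two wins has share $1/a$ or $1/a+1/b$, with $a,b\in\{1,\ldots,5\}$, and the claim holds for him.

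Any other player has three wins and is the only one with several wins. A victim whom he beats $h$ times contributes $1$ or $h/(h+1)$ to his share. His share is then $\frac34$, $1$, or at least $\frac23+\frac12=\frac76$.

\smallskip
\noindent\emph{Step 4: $P_n$ loses once to $P_1$ and wins one match.}
By iv) and Step 3, $s'_1\leq\frac56$. If $P_1$ did not beat $P_n$, we would have $s_1\leq s'_1$. Then iii) would give $x_1\leq\gamma<x_R$, which is impossible. So $P_1$ beats $P_n$. In the same way, iii) and $x'_{n-1}\geq x'_R>\gamma$ give $s'_{n-1}>\frac56$, hence $s'_{n-1}\geq1$.

Suppose that $P_n$ has no win. Then $y_n=-1$, and the other players have the same losses in $\cT$ and $\cT'$. The victims of $P_{n-1}$ in $\cT'$ are above him in $\cT$, so
\begin{equation}\label{eq:step}
x_{n-1}>1+\alpha s'_{n-1}x_{n-1}.
\end{equation}
Thus $x_{n-1}>c$, and $y_1,\ldots,y_{n-1}$ are all positive. It follows that $\sum_{i\leq n}y_i>-1$. By \eqref{eq:y}, nobody is undefeated in $\cT$, and $y_1+\cdots+y_{n-1}=1$. Nobody is undefeated in $\cT'$ either, so $s'_{n-1}\geq\frac76$ by iv) and Step 3. Now \eqref{eq:step} gives $x_{n-1}>1+\frac76\alpha c$, that is, $y_{n-1}>\frac16$. Hence $1>(n-1)/6$, a contradiction.

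\smallskip
\noindent\emph{Step 5: the remaining configurations.}
We now know that $\cT'$ has exactly $n$ matches. In $\cT'$, one player $W$ has two wins and all the others have one. Let $B$ be the victim of $P_n$. Then $B$ has a loss in $\cT'$, since otherwise $s_n=1$, contrary to iv). Every player other than $W$ and $P_1$ has exactly one win in $\cT$. By i),
\begin{equation}\label{eq:B}
\text{only $W$ and $P_1$ can beat $B$ in $\cT'$.}
\end{equation}

Call a victim of $W$ in $\cT'$ \emph{common} if he also loses in $\cT'$ to a player other than $W$. By i), he then has exactly one such loss. A player other than $W$ whose victim does not lose to $W$ has share $1$ in $\cT'$. If $W$ had no common victim, all shares in $\cT'$ would be at least $1$, contrary to iv). Two cases remain.

\smallskip
\noindent\emph{Case A: $W$ has a common victim $V$, and a victim $U$ who is not common.}
In $\cT'$, the share of $W$ is $\frac32$, the other player who beats $V$ has share $\frac12$, and all other shares are $1$. Their sum is $n-1$, so nobody is undefeated. By iv), $W=P_{n-1}$, and the player with share $\frac12$ is $P_1$.

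The win of $P_n$ adds a loss to at most one of $U$ and $V$. Hence $s_W\geq\min(1+\frac13,\frac12+\frac12)=1$, and ii) gives $x_W>c$. Let $X$ be a player who beats $W$ in $\cT'$. We have $X\neq P_1$, because the only victim of $P_1$ in $\cT'$ is $V$. So $X$ has only one win in $\cT$, and
$$x_X\leq1+\alpha x_W<x_W.$$
This is impossible, since only $P_n$ is below $W$ in $\cT$.

\smallskip
\noindent\emph{Case B: every victim of $W$ in $\cT'$ is common.}
If $W$ has two victims, then $s'_W=1$ and two other players have share $\frac12$. If he beats one victim twice, then $s'_W=\frac23$ and one other player has share $\frac13$. All other shares in $\cT'$ are $1$. By iv), $P_1$ is one of the two players with share less than $1$. Let $D$ be the other. In both situations $D$ has a single victim $V$ in $\cT'$, and $V$ is a victim of $W$.

Since $B$ has a loss in $\cT'$ and all victims of $W$ are common, some player other than $W$ beats $B$ in $\cT'$. By \eqref{eq:B}, this player is $P_1$. As $s'_1<1$, the player $B$ has at least two losses in $\cT'$, and so at least three in $\cT$. Using $x_B\leq x_1$, we obtain
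$$x_n\leq1+\tfrac\alpha3x_1,\qquad x_1\leq1+\alpha x_n+\tfrac\alpha3x_1.$$
Consequently
$$x_1\leq\frac{3(1+\alpha)}{3-\alpha-\alpha^2}<\frac32c,$$
where the last inequality amounts to $1-\alpha+\alpha^2>0$. Since $s_D\leq s'_D\leq\frac23$, we get $x_D<1+\alpha c=c$, that is, $y_D<0$.

All shares in $\cT'$ are at most $1$, so $\by'=\sum_{t\geq0}(\alpha H')^t(\bs'-\be)$ has no positive coordinate. By \eqref{eq:sign}, every winner of a plain match has $y_j>0$. He is therefore above $D$ in $\cT$, and below $D$ in $\cT'$. In particular
$$x'_D>x'_R>\gamma.$$

Finally, consider the victim $V$ of $D$, who is neither $D$ nor $W$. If $V\neq P_1$, then $V$ has share $1$ in $\cT'$, and his only win is over a player with one loss in $\cT'$. That player is not $B$, so this win is plain. Thus $V$ is either $P_1$ or the winner of a plain match. In both cases $V$ is below $D$ in $\cT'$. By iii), $x'_D\leq\gamma$, a contradiction.
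\end{proof}

\begin{remark}
The lower bound needs some restriction on $n$. Take $n=3$, let $P_2$ beat $P_1$ twice, and let $P_1$ and $P_3$ beat each other once. Then $x_1=3(1+\alpha)/(3-\alpha^2)$, $x_2=1+\frac23\alpha x_1$ and $x_3=1+\frac13\alpha x_1$. So $x_1>x_2>x_3$, while $x'_2>x'_1$. Four matches are therefore enough for three players.
\end{remark}

\section{Conclusion.}

Connecting $n$ players already takes $n-1$ matches. Two more allow an inversion for the Massey, Bradley--Terry and Colley methods, and four more for the Markov method. For methods with the cut property, each further inversion costs exactly two additional matches. A sparse schedule is thus no protection against the paradox. The Borda method is the exception, since it needs a quadratic number of matches for one inversion and a cubic number for $n-2$.

The question in \cite{CF} was phrased in terms of the number of matches of each player. In $\cL_{n-1,n}$ nobody plays more than three matches. By Lemmas~\ref{lem:three} and~\ref{lem:MC}, this is the best possible for methods with the cut property and for the Colley method. In $\cL_{2,n}$ nobody plays more than six. For methods with the cut property, this is the best possible for $n-2$ inversions when $n\geq11$, because then $2(3n-5)>5n$.

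Among the five methods, only the Massey method uses the scores. Our lower bounds for it rely on the score $1$--$0$, whereas the other results hold for any scores without draws.

Several questions remain open. For the Colley method, does $\mu_f(n,n-2)$ grow linearly with $n$? Theorem~\ref{thm:colley} leaves a gap between about $19n/6$ and $n^2$. For the Markov method, what is $\mu_f(n,1)$ when $4\leq n\leq56$, and what is the cost of a second inversion? In particular, can a web with a bounded number of links per page have its PageRank order reversed each time its last page is removed?

\end{document}
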